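# A Girth Law for Coherent Multi-cell Over-the-Air Computation in Planar Networks at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adeli and Şahin proposed a multi-cell architecture for federated edge learning in which every server aggregates all the devices it hears, and every device then aggregates all the servers it hears. They use non-coherent voting, since ordinary pre-equalization cannot serve several receivers at once. We study how few resources this architecture needs to deliver the sums themselves. We assume high signal-to-noise ratio (SNR), single antennas, a fixed connectivity graph, and Rayleigh fading that is independent across links and resources. If the graph is planar, its shortest cycle has length $2m$, and the nodes know the channel, then a linear scheme approaches $1+1/m$ resources per sum in either direction, whatever the number of nodes. For even $m$, no scheme does better. For odd $m$, no sign-symmetric scheme, and hence no linear scheme, does better. The hexagonal cell-edge deployment therefore costs exactly $3/2$ resources per sum in each direction. Without channel knowledge at the transmitters, the cost on any graph is exactly the largest receiver degree, which for that deployment is $6$ in the uplink and $3$ in the downlink. The coherent scheme uses very long blocks, so the results are limits rather than practical designs.

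## I. Introduction

Over-the-air computation (OAC) lets a receiver obtain a sum directly from superposed transmissions [2]. In a single cell, each edge device (ED) inverts its channel to the edge server (ES), and one time-frequency resource delivers one sum for any number of EDs [3]. Adeli and Şahin [1] carried OAC for federated edge learning to multiple cells by treating inter-cell interference as useful signal. Each ES aggregates every ED within range in the uplink (UL), and each ED aggregates every ES within range in the downlink (DL).

The difficulty is that one transmitter cannot invert several channels with one coefficient. The scheme in [1] avoids channel state information (CSI) by using a majority vote based on frequency-shift keying (FSK-MV). It spends two resources per parameter in each direction and returns a noisy sign. This leaves open what accurate sums cost in the same architecture, and how much of that cost depends on CSI at the transmitters (CSIT).

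The closest earlier results concern small or fully connected networks. Suh, Goela and Gastpar [4] studied modulo-2 sums over linear deterministic networks. They found the factor $2/3$ for two transmitters and two receivers, and bounds with the factors $1/2$ and $L/(2L-1)$ for symmetric $L\times L$ networks. Dong, Sun and Jafar [5] treat the degrees of freedom of the multi-antenna Gaussian network with two transmitters and two receivers. That topology is a single four-cycle, for which we claim no novelty. Chen and Malitsky [6] optimize multi-slot precoders for several receivers. In [7] and [8], alignment is used to remove the signals of other cells. To our knowledge, no exact cost was known for the overlapping cells of [1].

In this study, we show that planar networks achieve the cost of their shortest cycle alone. With girth $2m$, all receivers together need at most $1+1/m$ resources per sum at high SNR. This is optimal among all schemes for even $m$, and among sign-symmetric schemes for odd $m$. We also determine the cost without CSIT. These results concern the communication in each round and do not use the convergence theorem of [1].

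The main new step is geometric. For an open set of channel vectors on a planar graph of girth $2m$, there is a line through the vector that contains $m$ channels on which pre-equalization works. For $m=2$, this amounts to the rank-two completion theorem for planar bipartite graphs of Kalai, Nevo and Novik [12] (see also [13]). We extend their face-collapsing induction to every $m$ by using Mader's splitting theorem [14]. The remaining tools are adapted from earlier work:

- Precoding by polynomials in the channel comes from [9] and [10].
- Evaluating those polynomials at a different channel comes from [11].
- The converse with CSIT generalizes the argument in [4].
- The converse without CSIT uses a form of the aligned image set inequality [15], which we prove directly.

*Notation:* $\mathcal H(\cdot)$ is differential entropy and $I(\cdot\,;\cdot)$ is mutual information, both in nats. $\mathcal{CN}$ is the circularly symmetric Gaussian distribution. The girth of a graph is the length of its shortest cycle.

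## II. System Model

Consider single-antenna EDs and ESs joined by a finite bipartite graph $G$ with link set $\mathcal E$ and $E=|\mathcal E|\ge1$ links. As in the fixed-connectivity assumption of [1], nodes that are not linked do not hear each other. We do not require equal degrees or equal path gains. The largest degree of an ES is $K_{\rm c}$, and the largest degree of an ED is $S_{\rm c}$.

For example, divide the plane into convex cells, place the EDs at distinct points, and link each ED to the ES of every closed cell that contains it. This graph is planar, however irregular the cells are. The deployment in [1] has hexagonal cells with EDs at the corners. Two adjacent ESs share two EDs, so its girth is $4$.

### A. Signal Model in Uplink and Downlink

We write $k$ for a transmitter, $s$ for a receiver, and $\mathcal K_s$ for the neighbors of $s$. The transmitters are the EDs in the UL and the ESs in the DL. Every argument below applies to both directions. On resource $t\in\{1,\dots,n\}$, receiver $s$ observes

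$$y_s(t)=\sum_{k\in\mathcal K_s}h_{sk}(t)x_k(t)+\omega_s(t),\tag{1}$$

where $h_{sk}(t)\sim\mathcal{CN}(0,\gamma_{sk})$ with $\gamma_{sk}>0$, and $\omega_s(t)\sim\mathcal{CN}(0,1)$. All these variables are independent. Let $\mathbf h(t)\in\mathbb C^{\mathcal E}$ be the channel vector on resource $t$, let $\mathbf H_{sk}=\operatorname{diag}(h_{sk}(1),\dots,h_{sk}(n))$, and let $\mathbf H$ collect all coefficients.

### B. Problem Statement

The transmitters hold independent vectors $\mathbf w_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_Q)$. Receiver $s$ wants $\sum_{k\in\mathcal K_s}\mathbf w_k$.

A *scheme* fixes $n$ and $Q$ and specifies encoders and decoders for each power $P>1$. The codeword $\mathbf x_k$ may be any function of $\mathbf w_k$, $\mathbf H$ and private randomness, subject to $\mathbb E[\|\mathbf x_k\|^2\mid\mathbf H]\le nP$. The estimate at $s$ may be any function of $\mathbf y_s$ and $\mathbf H$.

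Let $\mathrm{MSE}(P,\mathbf H)$ be the largest mean squared error per entry among the receivers, given $\mathbf H$. A scheme has *exponent* $\lambda>0$ if

$$\mathrm{MSE}(P,\mathbf H)\le P^{-\lambda+o(1)}\quad\text{as }P\to\infty,\text{ for almost every }\mathbf H .$$

The *cost* of the network is the infimum over all schemes

$$c(G)=\inf\frac{n}{\lambda Q}.\tag{2}$$

Dividing by $\lambda$ accounts for schemes that pack several coarse values into one resource. Single-cell channel inversion has $n=Q=\lambda=1$.

A scheme is *sign-symmetric* if, given $\mathbf H$, the pairs $(\mathbf w_k,\mathbf x_k)$ and $(-\mathbf w_k,-\mathbf x_k)$ have the same distribution for each $k$. This covers all odd encoders, including linear ones. We write $c_{\rm sym}(G)$ for the cost of sign-symmetric schemes. We write $c_0(G)$ for the cost of schemes whose encoders do not depend on $\mathbf H$; their receivers still know $\mathbf H$.

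## III. Coherent Multi-cell Over-the-Air Computation

Call $\mathbf g\in\mathbb C^{\mathcal E}$ *separable* if $g_{sk}=a_sb_k$ on every link, for some nonzero $a_s$ and $b_k$. On such a channel, transmitter $k$ divides by $b_k$, receiver $s$ divides by $a_s$, and one resource serves everyone. If $G$ has a cycle, the fading channel is almost surely not separable. Our scheme uses interpolation to compute what the receivers would have observed on separable channels.

A *$(\delta,m)$-curve* is a polynomial map $\mathbf g:\mathbb C\to\mathbb C^{\mathcal E}$ of degree at most $\delta$ such that $\mathbf g(1),\dots,\mathbf g(m)$ are separable. We call $G$ *$(\delta,m)$-feasible* if the points $\mathbf g(0)$ of these curves cover a nonempty open set. Suppose for now that $G$ has this property.

Let $\mathcal P_D$ be the space of polynomials on $\mathbb C^{\mathcal E}$ of total degree at most $D$, and put

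$$J=\dim\mathcal P_D=\binom{D+E}{E},\qquad N=\dim\mathcal P_{D+1}.$$

A list of points is *unisolvent* for a polynomial space if evaluation at those points is a bijection from that space.

No nonzero polynomial vanishes on an open set. Hence we can choose curves $\mathbf g_1,\dots,\mathbf g_J$ whose values at $0$ are unisolvent for $\mathcal P_D$. The evaluation determinant at $\mathbf g_1(z),\dots,\mathbf g_J(z)$ is then a nonzero polynomial in $z$. Choose distinct $z_1,\dots,z_{m+\delta}$ at which it does not vanish. Finally, write $g_{j,sk}(i)=a_{s,j,i}\,b_{k,j,i}$ for $1\le i\le m$. None of these choices depends on the fading.

The scheme delivers $Q=mJ$ sums in $m+\delta$ blocks of $N$ resources each.

### A. Transmitter

Transmitter $k$ indexes its data as $w_{k,j,i}$, with $1\le j\le J$ and $1\le i\le m$. For each $j$, it finds the polynomial $v_{k,j}$ of degree less than $m$ with

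$$v_{k,j}(i)=w_{k,j,i}/b_{k,j,i},\qquad i=1,\dots,m .$$

For each block $\tau$, it finds $p_{k,\tau}\in\mathcal P_D$ with

$$p_{k,\tau}(\mathbf g_j(z_\tau))=v_{k,j}(z_\tau),\qquad j=1,\dots,J .$$

On resource $t$ of block $\tau$, it sends

$$x_k(t)=\kappa\sqrt P\,(1+\|\mathbf h(t)\|)^{-D}\,p_{k,\tau}(\mathbf h(t)).\tag{3}$$

The coefficients of $p_{k,\tau}$ are fixed linear functions of $\mathbf w_k$. A small enough constant $\kappa>0$ therefore meets the power constraint for every $\mathbf H$.

### B. Receiver

After removing the common scale in (3), receiver $s$ has a noisy value, at the point $\mathbf h(t)$, of the polynomial

$$q_{s,\tau}(\boldsymbol\xi)=\sum_{k\in\mathcal K_s}\xi_{sk}\,p_{k,\tau}(\boldsymbol\xi)\in\mathcal P_{D+1}.$$

The $N$ channel vectors of a block have a joint density, so they are almost surely unisolvent for $\mathcal P_{D+1}$. The receiver interpolates $q_{s,\tau}$ and evaluates it at $\mathbf g_j(z_\tau)$. Apart from noise, the result is $u_{s,j}(z_\tau)$, where

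$$u_{s,j}(z)=\sum_{k\in\mathcal K_s}g_{j,sk}(z)\,v_{k,j}(z).$$

This polynomial has degree less than $m+\delta$, so the $m+\delta$ blocks determine it. The receiver outputs

$$u_{s,j}(i)/a_{s,j,i}=\sum_{k\in\mathcal K_s}w_{k,j,i}.$$

All steps are linear and are exact in the absence of noise. Thus $\mathrm{MSE}=C(\mathbf H)/P$ with $C(\mathbf H)$ almost surely finite. Consequently, every $(\delta,m)$-feasible graph has a linear scheme with $\lambda=1$ and

$$\frac nQ=\frac{(m+\delta)N}{mJ}=\Big(1+\frac\delta m\Big)\Big(1+\frac{E}{D+1}\Big).\tag{4}$$

### C. Resource Analysis with CSIT

**Theorem 1.** Let $G$ be planar with finite girth $2m$. The following hold in both UL and DL.

(a) For every $\varepsilon>0$, there is a linear scheme with $\lambda=1$ and $n/Q\le1+1/m+\varepsilon$.

(b) If $m$ is even, then $c(G)=1+1/m$.

(c) If $m$ is odd, then $c_{\rm sym}(G)=1+1/m$ and $c(G)\ge1+1/(2m)$.

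Lemmas 1 and 2 give the construction, and Lemmas 3 and 4 give the converse.

A directed multigraph, with loops allowed, is *balanced* if each vertex has equal in-degree and out-degree. It is *$m$-arc-connected* if at least $m$ arcs leave every nonempty proper set of vertices. We use the following published result.

**Mader's splitting theorem** [14]. Let $v$ be a vertex of an $m$-arc-connected directed multigraph, with no loops at $v$ and with equal in-degree and out-degree. The arcs entering $v$ can be paired with the arcs leaving $v$ so that replacing each pair $u\to v\to u'$ by one arc $u\to u'$, and deleting $v$, leaves an $m$-arc-connected multigraph.

**Lemma 1.** Let $\Gamma$ be balanced and $m$-arc-connected, and fix a vertex $o$. Give each arc $e$ parameters $\alpha_e\in\mathbb C$ and $\rho_e\in\mathbb C\setminus\{0,1,\dots,m\}$, collected in a vector $\theta$. Put

$$g_e(z)=\exp(\alpha_e)(z-\rho_e),\qquad T_u(z)=\frac{\prod_{e\text{ entering }u}g_e(z)}{\prod_{e\text{ leaving }u}g_e(z)} .$$

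There is a $\theta$ at which

1. the roots $\rho_e$ are pairwise distinct;
2. $T_u(i)=1$ for all $u\ne o$ and $1\le i\le m$;
3. the map $\Phi(\theta)=(T_u(i))_{u\ne o,\;0\le i\le m}$ has a surjective derivative.

*Proof.* We use induction on the number of vertices. With one vertex, any distinct roots will do.

Otherwise, choose $v\ne o$. Loops cancel in every $T_u$, so we may delete the loops at $v$ and give them unused roots at the end. Then $v$ has $p\ge m$ entering arcs and $p$ leaving arcs. Pair them as $(e_j,f_j)$, $1\le j\le p$, by Mader's theorem, with $e_j$ entering $v$. The resulting multigraph $\Gamma'$ is balanced and $m$-arc-connected. Let $\Phi'$ be its map, and let $\theta'_0$ satisfy properties 1–3 for it.

We use coordinates $(\theta',\beta,\epsilon)$ for the parameters of $\Gamma$. An arc not incident to $v$ takes its parameters from $\theta'$. The arc $f_j$ takes those of the arc of $\Gamma'$ that replaced the $j$th pair. The arc $e_j$ takes $(\alpha_{f_j}+\beta_j,\ \rho_{f_j}-\epsilon_j)$. Then

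$$T_v(z)=\prod_{j=1}^p\exp(\beta_j)\Big(1+\frac{\epsilon_j}{z-\rho_{f_j}}\Big).$$

When $\beta=\epsilon=0$, we have $T_v\equiv1$, and every other $T_u$ equals its counterpart in $\Gamma'$. Hence $\theta_0=(\theta'_0,0,0)$ has property 2. At this point,

$$dT_v(z)=\sum_jd\beta_j+\sum_j\frac{d\epsilon_j}{z-\rho_{f_j}}.\tag{5}$$

The functions $1,(z-\rho_{f_1})^{-1},\dots,(z-\rho_{f_m})^{-1}$ are linearly independent on $\{0,\dots,m\}$. Indeed, the poles are distinct, so a nontrivial combination has a nonzero numerator of degree at most $m$. Therefore $(d\beta,d\epsilon)$ can produce any values of $dT_v(0),\dots,dT_v(m)$. The direction $d\theta'$ does not appear in (5), and it can then set all the other components of $d\Phi$ because $d\Phi'$ is surjective. So $\theta_0$ has property 3.

It remains to separate the roots. The only coincidences at $\theta_0$ are $\rho_{e_j}=\rho_{f_j}$. Consider the partial fraction expansion

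$$\frac{z^{p-m}\prod_{i=1}^m(z-i)}{\prod_{j=1}^p(z-\rho_{f_j})}=1+\sum_{j=1}^p\frac{r_j}{z-\rho_{f_j}} .$$

Every $r_j$ is nonzero, because no root lies in $\{0,\dots,m\}$. Take $d\epsilon_j=r_j$ and $\sum_jd\beta_j=1$. By (5), $dT_v(i)=0$ for $1\le i\le m$. Choose $d\theta'$ so that also $dT_u(i)=0$ for $u\ne v,o$.

By property 3 and the implicit function theorem, the equations of property 2 define a manifold near $\theta_0$, and the direction just chosen is tangent to it. A short move along the manifold in this direction makes every $\epsilon_j$ nonzero. The other inequalities between roots, and property 3, persist by continuity. ∎

**Lemma 2.** A planar bipartite graph with no cycle shorter than $2m$ is $(1,m)$-feasible.

*Proof.* Components can be treated separately, so let $G$ be connected and drawn in the plane. Orient each link from its transmitter to its receiver. Let $\Gamma$ have one vertex for each face and, for each link, an arc from the face on its left to the face on its right. Let $o$ be the unbounded face.

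The boundary walk of a face alternately follows and opposes the orientation, so $\Gamma$ is balanced. Now take a nonempty proper set of faces. The links with exactly one side in this set form a nonempty subgraph of $G$ in which all degrees are even. This subgraph contains a cycle, so it has at least $2m$ links. Since $\Gamma$ is balanced, half of the corresponding arcs leave the set. Thus $\Gamma$ is $m$-arc-connected.

For $\mathbf h\in\mathbb C^{\mathcal E}$ with nonzero entries, let $T(\mathbf h)$ list the ratios of Lemma 1 over the bounded faces, with $h_e$ in place of $g_e(z)$. The map $T$ is continuous and respects entrywise products.

We claim that $T(\mathbf h)=\mathbf 1$ implies that $\mathbf h$ is separable. Multiplying the ratios of the faces inside a cycle shows that the alternating product $h_{e_1}h_{e_2}^{-1}h_{e_3}\cdots$ around the cycle equals $1$. Solve $h_{sk}=a_sb_k$ along a spanning tree. The cycle identities then give the same equation on all remaining links.

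By Lemma 1, the image of $\Phi$ contains a neighborhood of a point whose components with $i\ge1$ all equal $1$. Hence there is an open set $O$ in which every point equals $T(\mathbf g(0))$ for some $(1,m)$-curve $\mathbf g$. The set $T^{-1}(O)$ is open and nonempty.

Given $\mathbf h\in T^{-1}(O)$, choose such a curve with $T(\mathbf g(0))=T(\mathbf h)$. The entrywise ratio $\mathbf h/\mathbf g(0)$ is separable by the claim. Multiplying $\mathbf g(z)$ entrywise by this ratio gives a $(1,m)$-curve whose value at $0$ is $\mathbf h$. ∎

For the next two lemmas, fix a scheme with exponent $\lambda$. All information quantities in them are evaluated at a fixed $\mathbf H$ outside a null set.

**Lemma 3.** Fix a receiver $s$ and coefficients $\mu_k\in\{0,1\}$, $k\in\mathcal K_s$, not all zero. If the scheme is sign-symmetric, $\mu_k=-1$ is also allowed. Put

$$\tilde{\mathbf y}=\sum_k\mu_k\mathbf H_{sk}\mathbf x_k+\boldsymbol\omega,\qquad\tilde{\boldsymbol\sigma}=\sum_k\mu_k\mathbf w_k+P^{-\lambda/2}\boldsymbol\nu,$$

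where $\boldsymbol\omega$ and $\boldsymbol\nu$ are independent standard complex Gaussian vectors. Then

$$I(\tilde{\boldsymbol\sigma};\tilde{\mathbf y})\ge\lambda Q\ln P-o(\ln P).$$

*Proof.* For $\mu_k\ne0$, the pair $(\mu_k\mathbf w_k,\mu_k\mathbf x_k)$ is distributed as $(\mathbf w_k,\mathbf x_k)$. For each $k$ with $\mu_k=0$, draw an independent copy of $(\mathbf w_k,\mathbf x_k)$ and add its received signal to $\tilde{\mathbf y}$. Apply the decoder of $s$ and subtract the copied data.

This estimates $\tilde{\boldsymbol\sigma}$ with error at most $\mathrm{MSE}+P^{-\lambda}$ per entry. The copies are independent of $(\tilde{\boldsymbol\sigma},\tilde{\mathbf y})$, so

$$\mathcal H(\tilde{\boldsymbol\sigma}\mid\tilde{\mathbf y})\le Q\ln\big(\pi{\rm e}\,(\mathrm{MSE}+P^{-\lambda})\big).$$

Since $\mathcal H(\tilde{\boldsymbol\sigma})\ge Q\ln(\pi{\rm e})$, the lemma follows. ∎

**Lemma 4.** Let $s_1,\dots,s_q$ be receivers and $k_1,\dots,k_q$ be transmitters of any graph $G$, with repetitions allowed. Let $\mathbf M$ be a $q\times q$ matrix with entries in $\{0,1\}$, or in $\{0,\pm1\}$ if the scheme is sign-symmetric. Suppose that

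- in each row $j$, the nonzero entries correspond to distinct neighbors of $s_j$;
- $\det[M_{jl}h_{s_jk_l}]$ is a nonzero polynomial in $\mathbf h$.

Then

$$\frac n{\lambda Q}\ge2-\frac{\operatorname{rank}\mathbf M}{q}.\tag{6}$$

*Proof.* Let $(\mathbf w_l,\mathbf x_l)$, $1\le l\le q$, be independent pairs, the $l$th distributed as the data and codeword of transmitter $k_l$. Let $X$ collect them. With independent noises, define

$$\tilde{\mathbf y}_j=\sum_lM_{jl}\mathbf H_{s_jk_l}\mathbf x_l+\boldsymbol\omega_j,\qquad\tilde{\boldsymbol\sigma}_j=\sum_lM_{jl}\mathbf w_l+P^{-\lambda/2}\boldsymbol\nu_j .$$

Let $Y$ and $\Sigma$ collect these vectors. We bound $I(X;Y)$ from both sides.

On every resource, the matrix $[M_{jl}h_{s_jk_l}(t)]$ is invertible. So $Y$ determines each $\mathbf x_l$ up to Gaussian noise that is independent across resources and whose variances depend only on $\mathbf H$.

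Multiplying one noise variance by $\chi\ge1$ cannot decrease the output entropy. It therefore lowers the mutual information by an amount between $0$ and $\ln\chi$. It follows that, for any neighbor $s$ of $k_l$,

$$I(\mathbf x_l;Y)\ge I(\mathbf x_l;\mathbf H_{sk_l}\mathbf x_l+\boldsymbol\omega)-O(1).$$

By data processing and Lemma 3 with one nonzero coefficient, the right side is at least $\lambda Q\ln P-o(\ln P)$. The $\mathbf x_l$ are independent, so

$$I(X;Y)\ge\sum_lI(\mathbf x_l;Y)\ge q\lambda Q\ln P-o(\ln P).\tag{7}$$

In the other direction, $I(X;Y)\le I(X;\Sigma)+I(X;Y\mid\Sigma)$. The first term is

$$Q\ln\det(\mathbf I+P^\lambda\mathbf M\mathbf M^{\rm T})=\lambda Q\operatorname{rank}(\mathbf M)\ln P+O(1).\tag{8}$$

By the power constraint and Lemma 3, the second term satisfies

$$I(X;Y\mid\Sigma)\le\sum_j\big[\mathcal H(\tilde{\mathbf y}_j)-\mathcal H(\boldsymbol\omega_j)-I(\tilde{\boldsymbol\sigma}_j;\tilde{\mathbf y}_j)\big]\le q(n-\lambda Q)\ln P+o(\ln P).\tag{9}$$

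Combining (7)–(9) gives $q\lambda Q\le\lambda Q\operatorname{rank}\mathbf M+q(n-\lambda Q)$, which is (6). ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 2 and (4), with $\delta=1$ and $D$ large.

For the lower bounds, let $k_1,s_1,k_2,s_2,\dots,k_m,s_m$ be a shortest cycle. Let $\boldsymbol\Pi_q$ be the $q\times q$ cyclic shift, with ones in positions $(j,j+1)$ modulo $q$. We apply Lemma 4 in three ways.

- For even $m$, take $\mathbf M=\mathbf I+\boldsymbol\Pi_m$. Its rank is $m-1$, which gives $1+1/m$.
- For a sign-symmetric scheme, take $\mathbf M=\mathbf I-\boldsymbol\Pi_m$. Its rank is $m-1$ for every $m$, which again gives $1+1/m$.
- For odd $m$ and an arbitrary scheme, traverse the cycle twice and take $\mathbf M=\mathbf I+\boldsymbol\Pi_{2m}$. Its rank is $2m-1$, which gives $1+1/(2m)$.

In each case, the determinant in Lemma 4 is a signed sum of two distinct monomials and is therefore nonzero. ∎

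The scheme above uses network-wide CSI, and its block length grows with $E$. Neither is necessary when links are short.

**Corollary 1.** In Theorem 1(a), suppose that the nodes lie in the plane, each link has length at most $1$, and each unit square contains at most $B$ nodes. Then the block length, and the distance over which each node needs CSI, can be bounded in terms of $m$, $B$ and $\varepsilon$ only.

*Proof.* Use $L\ge3$ phases. In phase $j$, partition the plane by a square grid of side $3L$, shifted by $(3j,3j)$. Call a receiver *served* if all its transmitters lie in one square.

The transmitters of a receiver lie in a box of side $2$, and an interval of length $2$ contains at most one multiple of $3$. So vertical grid lines meet this box in at most one phase, and the same holds for horizontal lines. Every receiver is thus served in at least $L-2$ phases.

In each phase, the transmitters of one square and the receivers they serve form a subgraph of $G$ with at most $E_0=E_0(L,B)$ links. These receivers hear no other transmitters. By Lemma 2, all squares can run the scheme simultaneously with the same $D$, each using only its own CSI. By repeating their blocks, they all deliver $Q_0=m\prod_{e=1}^{E_0}\binom{D+e}{e}$ sums within $(1+1/m)(1+E_0/(D+1))Q_0$ resources.

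Each transmitter takes $L-2$ data vectors of length $Q_0$ as the coefficients of a vector polynomial. In phase $j$, it inputs the value of this polynomial at $j$, with $\kappa$ reduced to meet the power constraint. Each receiver obtains at least $L-2$ values of the sum of its neighbors' polynomials and interpolates. The exponent is $1$, and

$$\frac nQ\le\frac L{L-2}\Big(1+\frac1m\Big)\Big(1+\frac{E_0}{D+1}\Big).$$

Choose $L$ large, and then $D$ large. ∎

The same scheme and converse also give bounds without planarity.

**Proposition 1.** For any $G$, let $r=\min(K_{\rm c},S_{\rm c})$. Then $c(G)\le2-1/r$ in both directions. Equality holds if some $r$ EDs are all linked to the same $r$ ESs.

*Proof.* Feasibility is symmetric in the two sides of $G$, so assume that every $k$ has degree at most $r$. Number the nodes on the other side $s=1,2,\dots$. Let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the points $1,\dots,r$. For nonzero numbers $b_{k,i}$,

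$$g_{sk}(z)=\sum_{i=1}^r\ell_i(z)\,s^i\,b_{k,i}$$

is an $(r-1,r)$-curve. Each $\ell_i(0)$ is nonzero, and any $r$ of the vectors $(s,s^2,\dots,s^r)$ are linearly independent. So the linear map $b\mapsto\mathbf g(0)$ is onto, and hence open. Now (4) gives the upper bound. For equality, apply Lemma 4 to the $r\times r$ all-ones matrix. ∎

In particular, $K_{3,3}$ has girth $4$ and cost $5/3$. Planarity therefore cannot be dropped from Theorem 1.

### D. Resource Analysis without CSIT

**Theorem 2.** For any $G$, $c_0(G)=K_{\rm c}$ in the UL and $c_0(G)=S_{\rm c}$ in the DL.

We first show that adding a signal through an unknown fading coefficient cannot remove much entropy. This principle is due to Davoodi and Jafar [15].

**Lemma 5.** Let $\mathbf a,\mathbf b\in\mathbb C^n$ be jointly distributed with finite second moments. Let $\mathbf F$ be diagonal with independent $\mathcal{CN}(0,\gamma)$ entries, and let $\boldsymbol\omega\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$. If $(\mathbf a,\mathbf b)$, $\mathbf F$ and $\boldsymbol\omega$ are independent, then for every $P>0$,

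$$\mathcal H(\mathbf a+\mathbf F\mathbf b+\boldsymbol\omega\mid\mathbf F)\ge\mathcal H(\mathbf a+\boldsymbol\omega)-\frac{\mathbb E\|\mathbf a+\boldsymbol\omega\|^2}{P}-n\ln\big(3+3\ln(1+P)\big).$$

*Proof.* Let $(\mathbf a',\mathbf b')$ be an independent copy of $(\mathbf a,\mathbf b)$, and let $\varphi$ be the density of $\mathcal{CN}(\mathbf 0,2\mathbf I_n)$. Given $\mathbf F$, the output density is a Gaussian mixture. Moving the expectations over $\boldsymbol\omega$ and $\mathbf F$ inside the logarithm, by Jensen's inequality, gives

$$\mathcal H(\mathbf a+\mathbf F\mathbf b+\boldsymbol\omega\mid\mathbf F)\ge-\mathbb E_{\mathbf a,\mathbf b}\ln\mathbb E_{\mathbf a',\mathbf b',\mathbf F}\,\varphi\big(\mathbf a-\mathbf a'+\mathbf F(\mathbf b-\mathbf b')\big).$$

Put $v_t=2+\gamma|b_t-b_t'|^2$. The expectation over $\mathbf F$ equals

$$\prod_t\frac{\exp(-|a_t-a_t'|^2/v_t)}{\pi v_t}\le\prod_t\frac1{\pi(2+|a_t-a'_t|^2)},$$

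where we used $\exp(-x)\le1/(1+x)$. The entropy is therefore at least $-\mathbb E\ln f(\mathbf a)$, where

$$f(\mathbf y)=\mathbb E_{\mathbf a'}\prod_t\frac1{\pi(2+|y_t-a'_t|^2)} .$$

Since $2+|x+\omega|^2\le(2+|x|^2)(2+|\omega|^2)$ and $\mathbb E\ln(2+|\omega_t|^2)\le\ln3$, we have

$$-\mathbb E\ln f(\mathbf a)\ge-\mathbb E\ln f(\mathbf a+\boldsymbol\omega)-n\ln3 .$$

Let $Z=\int f(\mathbf y)\exp(-\|\mathbf y\|^2/P)\,d\mathbf y$. In each coordinate, the region $|y_t-a'_t|^2\le P$ contributes at most $\ln(1+P)$, and its complement contributes at most $1$. Hence $Z\le(1+\ln(1+P))^n$. Gibbs' inequality for the density $f(\mathbf y)\exp(-\|\mathbf y\|^2/P)/Z$ gives

$$-\mathbb E\ln f(\mathbf a+\boldsymbol\omega)\ge\mathcal H(\mathbf a+\boldsymbol\omega)-\mathbb E\|\mathbf a+\boldsymbol\omega\|^2/P-\ln Z .$$

Combining these bounds proves the lemma. ∎

*Proof of Theorem 2.* Let $\Delta$ be the largest receiver degree. If each transmitter repeats one symbol on $\Delta$ resources, then every receiver almost surely sees a matrix of full column rank. It recovers all its neighbors' symbols with exponent $1$. Hence $c_0(G)\le\Delta$.

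For the converse, take a receiver $s$ with neighbors $1,\dots,\Delta$. Define

$$\mathbf y^{(j)}=\sum_{k\le j}\mathbf H_{sk}\mathbf x_k+\boldsymbol\omega,\qquad\boldsymbol\sigma^{(j)}=\sum_{k\le j}\mathbf w_k+P^{-\lambda/2}\boldsymbol\nu .$$

Information quantities are now averaged over $\mathbf H$. Lemma 3 and Fatou's lemma give

$$\mathcal H(\mathbf y^{(j)}\mid\mathbf H)\ge\mathcal H(\mathbf y^{(j)}\mid\boldsymbol\sigma^{(j)},\mathbf H)+\lambda Q\ln P-o(\ln P).\tag{10}$$

Without CSIT, $\mathbf H_{sj}$ is independent of the data, the codewords and the other channel coefficients. Condition on $\boldsymbol\sigma^{(j)}$ and on those other coefficients, and apply Lemma 5 with $\mathbf a=\sum_{k<j}\mathbf H_{sk}\mathbf x_k$, $\mathbf b=\mathbf x_j$ and $\mathbf F=\mathbf H_{sj}$. Since $\mathbb E\|\mathbf a+\boldsymbol\omega\|^2=O(P)$, averaging gives

$$\mathcal H(\mathbf y^{(j)}\mid\boldsymbol\sigma^{(j)},\mathbf H)\ge\mathcal H(\mathbf y^{(j-1)}\mid\boldsymbol\sigma^{(j)},\mathbf H)-o(\ln P).\tag{11}$$

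By data processing,

$$I(\boldsymbol\sigma^{(j)};\mathbf y^{(j-1)}\mid\mathbf H)\le I(\boldsymbol\sigma^{(j)};\mathbf w_1,\dots,\mathbf w_{j-1})\le Q\ln j.\tag{12}$$

Together, (10)–(12) show that

$$\mathcal H(\mathbf y^{(j)}\mid\mathbf H)-\mathcal H(\mathbf y^{(j-1)}\mid\mathbf H)\ge\lambda Q\ln P-o(\ln P).$$

Sum over $j=1,\dots,\Delta$. The left side telescopes to at most $n\ln P+O(1)$, so $n\ge\Delta\lambda Q$. ∎

## IV. Numerical Results

Table I evaluates the formulas above; it involves no simulation. Each ED is linked to the cells that it touches. The values hold for every finite patch that contains a cell and all the cells touching it.

**Table I.** Cost of one round, written as UL + DL.

| Deployment | $(K_{\rm c},S_{\rm c})$ | Girth | Without CSIT | With CSIT |
|---|---|---|---|---|
| Hexagonal cells, one ED per corner [1] | $(6,3)$ | 4 | $6+3$ | $3/2+3/2$ |
| Hexagonal cells, one ED per side | $(6,2)$ | 6 | $6+2$ | $4/3+4/3$ (sign-symmetric) |
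| Square cells, one ED per side | $(4,2)$ | 8 | $4+2$ | $5/4+5/4$ |
| Hexagonal cells, three EDs per corner (non-planar) | $(18,3)$ | 4 | $18+3$ | $5/3+5/3$ |

For the deployment of [1], accurate sums cost three resources per round with CSIT and nine without it. FSK-MV spends four. It does not contradict Theorem 2, because a noisy sign has no positive error exponent. With CSIT, its budget is more than enough for unquantized sums in the high-SNR limit.

Three restrictions matter when reading the table.

*Block length.* By (4), going below two resources at girth $4$ requires $D+1>3E$, so our block length is exponential in the number of links. Corollary 1 removes the dependence on the network size, but the remaining constant is very large.

*Channel variation.* The gain below two resources uses the variation of the channel. If the channel is constant, exact linear computation requires combiners $\mathbf U_s$ and precoders $\mathbf V_k$ with $\mathbf U_s\mathbf V_k=h_{sk}^{-1}\mathbf I_Q$ on every link, a factorization condition of the kind used in [6]. On a four-cycle, these blocks form a matrix that almost surely has rank $2Q$. Hence $n\ge2Q$ in that case.

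*Connectivity.* The table neglects distant links, as does the analysis in [1]. If every link is retained as $P\to\infty$, the graph is complete. For the $77$ ESs and $120$ EDs of [1], Proposition 1 then gives $2-1/77$ in each direction.

## V. Concluding Remarks

Under fixed connectivity, independent Rayleigh fading and high SNR, a planar multi-cell network of girth $2m$ can approach $1+1/m$ resources per sum with CSIT. This is optimal among all schemes for even $m$, which covers the hexagonal deployment of [1], and among sign-symmetric schemes for odd $m$. Without CSIT, computing the sum costs as much as recovering every summand. For odd $m$ and unrestricted encoders, we have only placed the cost between $1+1/(2m)$ and $1+1/m$. Closing this gap, and approaching the limits with short blocks at finite SNR, remain open.
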